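# A tight trade-off between size and strength of relaxations for the maximum weight trace problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact algorithms for multiple sequence alignment depend on upper bounds for the optimal score. We determine how strong such bounds can be in the worst case when pairs of characters have nonnegative weights and gaps are free, which is the maximum weight trace problem. For a fixed number $k$ of strings of length $n$, aligning $t$ strings at a time gives a linear program of size $O(n^t)$ that overestimates the optimum by a factor of at most $2k/t$. We prove that this is optimal up to a constant factor. If $n$ is sufficiently large compared to $k$, every linear or semidefinite relaxation of size $n^t$ whose constraints do not depend on the weights overestimates some optimum by a factor of $\Omega(k/t)$. This needs no complexity assumption. Under the Satisfiability Hypothesis of Stearns and Hunt we obtain a corresponding trade-off for running times. In particular, no polynomial-time algorithm then has ratio $k^{1-\varepsilon}$, whereas the sum of the pairwise optima has ratio at most $k/2$. Both lower bounds already hold for counting matches over an unbounded alphabet.

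**Keywords** Sequence comparison · Extended formulations · Hardness of approximation

## 1 Introduction

Programs that compute provably optimal multiple alignments use upper bounds to discard most of their search space. We first fix the notation and then ask how good these bounds can be.

Let $s^1,\dots,s^k$ be $k\ge 2$ strings, each of length $n$, and write $[k]=\{1,\dots,k\}$. An *alignment* distributes their characters over a sequence of columns. Each string keeps its order and has at most one character per column. Every pair $uv$ of characters from different strings has a weight $w_{uv}\ge 0$. The *score* of an alignment is the total weight of the pairs that share a column, and $\mathrm{opt}$ denotes the largest score. Finding it is the *maximum weight trace problem* of Kececioglu (1993). A *bound of ratio* $\rho$ assigns to every instance a number between $\mathrm{opt}$ and $\rho\cdot\mathrm{opt}$. An approximation algorithm of ratio $\rho$ yields such a bound if we multiply its score by $\rho$.

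This is the sum of pairs model with nonnegative similarities and zero gap costs. The weights may come from a substitution matrix or from a library of pairwise alignments, as in T-Coffee (Notredame et al. 2000). We call an instance *simple* if equal letters have weight 1, different letters have weight 0, and every letter occurs at most twice in the whole input.

Dynamic programming solves the problem in time $O(n^k)$ for fixed $k$, and it is NP-hard when $k$ is part of the input (Kececioglu 1993). The classical bound is the sum of the optimal pairwise scores (Carrillo and Lipman 1988), whose ratio is at most $k/2$. The polyhedral approach seeks better bounds at a cost whose exponent does not grow with $k$. Althaus and Canzar (2008) obtain one by Lagrangian relaxation, solving only pairwise subproblems. On benchmarks of similar sequences it removes almost all of the difference between the pairwise bound and the optimum, while on dissimilar sequences it is weaker. One would like to know whether more inequalities, more variables or a different method can give a bound that is both cheap and always strong.

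We show that they cannot. Our results are the following.

- For $n$ sufficiently large compared to $k$, every linear or semidefinite relaxation of size $n^t$ with weight-independent constraints has ratio $\Omega(k/t)$ (Theorem 5.1). Aligning $t$ strings at a time matches this up to a constant factor.
- Let $0\le\gamma<\beta\le1$. Ratio $O(k^{1-\beta})$ can be reached in time $(kn)^{O(k^\beta)}$. Under the Satisfiability Hypothesis it cannot be reached in time $(kn)^{O(k^\gamma)}$ (Theorem 6.1). The case $\gamma=0$ says that the pairwise bound is optimal among polynomial-time bounds up to a factor $k^\varepsilon$.
- No polynomial-time bound has constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Corollary 4.6).

All three lower bounds hold for simple instances.

Section 2 reviews earlier work and the results that we use. Section 3 analyzes the known bounds and explains our approach. The central reduction is given in Sect. 4. We apply it to relaxations in Sect. 5 and to algorithms in Sect. 6.

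## 2 Previous work

The polyhedral approach goes back to Reinert et al. (1997) and was extended to gap costs by Althaus et al. (2006). An alignment is represented by the 0/1 vector $x$ with $x_{uv}=1$ iff $u$ and $v$ share a column. The convex hull of these vectors is the *trace polytope* $T_{k,n}$.

Althaus and Canzar (2008) use additional 0/1 variables $z_{(u,v)}$. Such a variable indicates that a character at or after $u$ is aligned with a character at or before $v$. Ordering conflicts are excluded by the *lifted mixed cycle inequalities*

$$\sum_{e\in Z} z_e\le |Z|-1, \tag{1}$$

where $Z$ is the set of arcs along which a mixed cycle passes from one string to another. In particular $|Z|\ge2$. They move (1) into the objective function with multipliers $\lambda\ge0$ and maximize over each pair of strings independently. The *Lagrangian bound* is the minimum of the resulting value over $\lambda$.

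We consider the following general notion. A *relaxation of size* $S$ is a set $Q\supseteq T_{k,n}$ described by linear equations and one linear matrix inequality of order $S$, in $x$ and any number of additional variables, which are projected out. Diagonal matrices give the linear programs with $S$ inequalities. The bound of $Q$ is $\sup_{x\in Q}w\cdot x$. The description may depend arbitrarily on $k$ and $n$, but the weights enter only through the objective function.

Most work on approximation concerns the minimization of a metric distance. There the ratio $2-t/k$ is attainable for fixed $t$ (Gusfield 1993; Bafna et al. 1997), but such guarantees do not carry over to similarity scores. Approximation schemes have been ruled out, unless P = NP, for a non-metric cost matrix (Just 2001) and for a score with structural terms (Kanazawa et al. 2026). The hardness of the longest common subsequence problem (Jiang and Li 1995) concerns columns shared by all strings. We know of no earlier superconstant hardness result for the trace problem.

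We use three results from the literature. The *psd rank* of a nonnegative matrix is the least $S$ such that its entries can be written as $\langle X_i,Y_j\rangle$ with positive semidefinite matrices $X_i,Y_j$ of order $S$.

**Theorem 2.1** (Yannakakis 1991; Gouveia et al. 2013; Fiorini et al. 2015) *Let $Q$ have size $S$, let $x^1,x^2,\ldots\in Q$, and let the inequalities $w^j\cdot x\le c$ be valid for $Q$. Then the matrix $(c-w^j\cdot x^i)_{i,j}$ has psd rank at most $S+1$.*

This is semidefinite duality, applied after restricting the description to the smallest face of the cone that contains its feasible matrices. The extra dimension holds the constant slack of the inequality.

**Theorem 2.2** (Lee et al. 2015) *Let $f:\{0,1\}^\mu\to\mathbb R_{\ge0}$ be a function that is not a sum of squares of polynomials of degree at most $d$ on $\{0,1\}^\mu$. Consider the matrix with entries $f(y_I)$, where $I$ ranges over the $\mu$-subsets of $[\nu]$, $y$ ranges over $\{0,1\}^\nu$, and $y_I$ is the restriction of $y$ to $I$. For fixed $f$ and $\nu\to\infty$, its psd rank is $\Omega((\nu/\log\nu)^{d/2})$.*

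**Theorem 2.3** (Dinur 2007; Ben-Sasson and Sudan 2008; Papadimitriou and Yannakakis 1991) *There are constants $\eta>0$ and $\Delta$ and a polynomial-time algorithm that turns a CNF formula of length $\Lambda$ into a 3-CNF formula $\varphi$ with $M\le\Lambda\log^{O(1)}\Lambda$ clauses, each variable occurring in at most $\Delta$ of them. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates more than $\eta M$ clauses of $\varphi$.*

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990) states that for no $\varepsilon>0$ can satisfiability of CNF formulas of length $\Lambda$ be decided in time $O(2^{\Lambda^{1-\varepsilon}})$. It is weaker than the Exponential Time Hypothesis (ETH) and has been proposed as its replacement since ETH was refuted (see MIT Hardness Group et al. 2026).

Under ETH, Dinur and Manurangsi (2018) excluded polynomial-time ratio $k^{1-\varepsilon}$ for binary constraint systems with $k$ variables. Section 6 follows their construction, in which each variable holds an assignment to a subset of the clauses. We choose the subsets differently and give a different analysis, which yields the tight dependence on the running time.

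## 3 Outline

We begin with the bounds that will turn out to be optimal. For $J\subseteq[k]$ let $\mathrm{opt}_J$ be the optimum for the strings indexed by $J$. For $2\le t\le k$ put

$$U_t=\binom{k-2}{t-2}^{-1}\sum_{|J|=t}\mathrm{opt}_J .$$

Thus $U_2$ is the pairwise bound. The next statement is the star argument of Bafna et al. (1997), applied to similarities.

**Proposition 3.1** *The bound $U_t$ can be computed in time $(kn)^{O(t)}$. Its ratio is at most $2k/t$, and at most $k/2$ for $t=2$. There is a linear relaxation of size at most $\binom kt2^t(n+1)^t$ whose bound is at most $U_t$.*

*Proof* For each $J$ take a unit flow in the dynamic programming graph of $J$, which has at most $2^t(n+1)^t$ arcs. For characters $u,v$ of these strings, require $x_{uv}$ to equal the flow on the arcs that align $u$ with $v$. This is a relaxation. Its bound is at most $U_t$, because every pair of strings lies in $\binom{k-2}{t-2}$ sets $J$.

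Let $\bar v$ be the mean of the values $\mathrm{opt}_J$, so that $U_t=\frac{k(k-1)}{t(t-1)}\bar v$. Choose $\lfloor\frac{k-1}{t-1}\rfloor$ sets of size $t$ that share one string and are otherwise disjoint. Their optimal alignments can be merged along the common string. Permuting the strings at random gives $\mathrm{opt}\ge\lfloor\frac{k-1}{t-1}\rfloor\bar v$, and both ratios follow. □

**Proposition 3.2** *The Lagrangian bound always lies between $U_2/2$ and $U_2$. For fixed $k$ and $n\to\infty$, its ratio lies between $k/4-o(1)$ and $k/2$.*

*Proof* The choice $\lambda=0$ gives $U_2$. For arbitrary $\lambda$, average the Lagrangian objective over two solutions: the optimal pairwise alignments, and the empty ones with $z=0$. The average of $z$ is at most $1/2$ in every coordinate and therefore satisfies (1). So the average value is at least $U_2/2$.

Now choose distinct powers of two $\delta_{ij}$ for $i<j$. Give weight 1 to position $p$ of $s^i$ and position $q$ of $s^j$ if $p-q=\delta_{ij}$, and weight 0 otherwise. Then $U_2=\binom k2n-O_k(1)$. No signed sum of distinct powers of two vanishes, so the pairs of weight 1 in a column form a forest. There are $kn$ characters and at least $n$ nonempty columns, hence $\mathrm{opt}\le(k-1)n$. □

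In this example every pair of strings is offered one diagonal, and the diagonals do not fit together. Our reduction offers each pair many diagonals. Those that can be used at about the same place in an alignment must add up to zero around every cycle. Aligning the strings then amounts to choosing one integer shift per string so that many differences of shifts are permitted.

By coding labels as integers, we express arbitrary binary constraints on $k$ variables in this form, with exactly $k$ strings. It then remains to find constraint systems in which $O(tk)$ satisfiable constraints are hard to tell from $\binom k2$.

## 4 Encoding constraint systems as strings

A *constraint system* $\Phi$ has indices $1,\dots,k$, a set $[N]$ of labels, and a possibly empty relation $R_{ij}\subseteq[N]^2$ for all $i<j$. A labelling $a\in[N]^k$ *satisfies* the pair $ij$ if $(a_i,a_j)\in R_{ij}$. We write $\mathrm{sat}_\Phi(a)$ for the number of satisfied pairs and $\mathrm{val}(\Phi)$ for its maximum.

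A *difference system* $\Psi$ has finite sets $D_{ij}=-D_{ji}\subseteq\mathbb Z$ for $i\neq j$. A vector $\xi\in\mathbb Z^k$ satisfies the unordered pair $ij$ if $\xi_i-\xi_j\in D_{ij}$, and $\mathrm{val}(\Psi)$ is defined in the same way.

**Definition 4.1** (Sparse code) Let $h_1,\dots,h_k:[N]\to[H]$. The *classes* of a vector $\xi\in\mathbb Z^k$ are the sets

$$C_\tau=\{i\mid \xi_i-\tau\in h_i([N])\},\qquad \tau\in\mathbb Z,$$

where classes with different $\tau$ count as different. We call $h$ a *$\kappa$-sparse code* if

- (Diff) for $i\ne j$ the map $(a,b)\mapsto h_i(a)-h_j(b)$ is injective, and
- (Sparse) for every $\xi$ and every nonempty $V\subseteq[k]$, some $i\in V$ lies in at most $\kappa$ classes that contain a second element of $V$.

Condition (Diff) is the familiar Sidon property, and it makes each $h_i$ injective. Condition (Sparse) limits what a vector can gain by simulating many labellings at once.

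### 4.1 The strings

We regard an alignment as an arrangement of positions, so that it can be scored with any letters.

**Theorem 4.2** *Let $h$ be a $\kappa$-sparse code with range $[H]$, and let $L=2kH$. Given $h$ and $\Phi$, we can construct in time $(kH)^{O(1)}$ a simple instance with $k$ strings of length $(k-1)L^2$ such that:*

1. *For every labelling $a$ there is an alignment $\mathcal A_a$, independent of $\Phi$, whose score is $\frac L2\,\mathrm{sat}_\Phi(a)$.*
2. $\mathrm{opt}\le4L\,(\kappa^2\,\mathrm{val}(\Phi)+\kappa k)$.

*Proof* Let $\Psi$ be the difference system with $D_{ij}=\{h_i(a)-h_j(b)\mid(a,b)\in R_{ij}\}$ for $i<j$.

String $s^i$ consists of *blocks* $p=1,\dots,L$. Block $p$ has one position $(i,p;j,q)$ for every $j\ne i$ and every $q\in[L]$. These positions are sorted by increasing $j$, and for equal $j$ by decreasing $q$. We call $(i,p;j,q)$ and $(j,q;i,p)$ *twins*. Two twins carry the same letter if $p-q\in kD_{ij}$. Apart from this, all letters are distinct.

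Given $a$, do the following for $e=1,\dots,L/2$. Put $p_i=e+kh_i(a_i)\in[L]$, and for every pair $ij$ form a column from the twins $(i,p_i;j,p_j)$ and $(j,p_j;i,p_i)$. Sort these columns by $e$ and then by $i+j$. This respects the order of every string, so we obtain an alignment $\mathcal A_a$ by giving each remaining position its own column. By (Diff), the columns of the pair $ij$ contain equal letters iff $(a_i,a_j)\in R_{ij}$. This proves the first claim.

The second claim follows from two facts, shown in Lemmas 4.3 and 4.4:

(a) $\mathrm{opt}\le4L\,\mathrm{val}(\Psi)$,

(b) $\mathrm{val}(\Psi)\le\kappa^2\,\mathrm{val}(\Phi)+\kappa k$. □

### 4.2 Correctness

**Lemma 4.3** *The strings constructed above satisfy $\mathrm{opt}\le4L\,\mathrm{val}(\Psi)$.*

*Proof* Fix an alignment, and call two aligned equal letters a *match*. Suppose that a match of $s^i$ and $s^j$ in blocks $(p,q)$ precedes one in blocks $(p',q')$. Then $p\le p'$ and $q\le q'$. If $p=p'$, the order within that block gives $q>q'$, which is impossible. Likewise $q\ne q'$. Hence the matches of one pair of strings use each block at most once.

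For a column, let $p_i$ be the block of the last character of $s^i$ in or before that column, with $p_i=1$ if there is none. A *phase* is a maximal set of columns with the same value of $\lceil\frac1k\sum_ip_i\rceil$. The $p_i$ are nondecreasing, so phases are intervals, and there are at most $L$ of them. For a phase $P$, let $m_i(P)$ be one plus the increase of $p_i$ from its first to its last column. Then

$$\sum_i\,(m_i(P)-1)\le k-1\qquad\text{and}\qquad\sum_Pm_i(P)\le2L. \tag{2}$$

By the first paragraph, the pair $ij$ has at most $\min\{m_i(P),m_j(P)\}$ matches in $P$.

Let $G_P$ be the graph on $[k]$ whose edges are the pairs with a match in $P$. For each edge $ij$ choose one such match, in blocks $(p,q)$, and write $p-q=k\delta_{ij}$. Thus $\delta_{ij}=-\delta_{ji}\in D_{ij}$.

Sum $k\delta_{ij}$ along a simple cycle of $G_P$. Each vertex $i$ of the cycle contributes the difference of two values that $p_i$ takes in $P$. By (2) the sum has absolute value less than $k$. It is also a multiple of $k$, so it is zero. Consequently there is a vector $\xi^P\in\mathbb Z^k$ with $\xi^P_i-\xi^P_j=\delta_{ij}$ on all edges of $G_P$.

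We combine these vectors by correlated rounding, in the manner of Kleinberg and Tardos (2002). Index $i$ *owns* the tickets $(P,e)$ with $1\le e\le m_i(P)$. Order all tickets uniformly at random. Put $\xi_i=\xi_i^P$, where $(P,e)$ is the first ticket owned by $i$.

By (2), at most $4L$ tickets are owned by $i$ or $j$. The pair $ij$ is satisfied if the first of them is owned by both indices and belongs to a phase with $ij\in G_P$. The number of such tickets is

$$\sum_{P:\ ij\in G_P}\min\{m_i(P),m_j(P)\},$$

which is at least the number of matches of $s^i$ and $s^j$. So the expected number of satisfied pairs is at least the score divided by $4L$. □

**Lemma 4.4** *We have $\mathrm{val}(\Psi)\le\kappa^2\,\mathrm{val}(\Phi)+\kappa k$.*

*Proof* Fix $\xi$. A class $C_\tau$ proposes to each of its members $i$ the label $a$ with $h_i(a)=\xi_i-\tau$. If $\xi$ satisfies $ij$, then $\xi_i-h_i(a)=\xi_j-h_j(b)$ for some $(a,b)\in R_{ij}$. So some class contains both indices and proposes labels that satisfy $ij$ in $\Phi$. Assign the pair to this class.

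Order the indices by repeatedly removing one that is provided by (Sparse). Then each index lies in at most $\kappa$ classes of which it is not the last member. In particular, at most $\kappa k$ of the assigned pairs contain the last member of their class.

Let each index independently choose one of the classes of which it is a member but not the last one, uniformly at random, and adopt the proposed label. An index without such a class takes any label. Each of the other assigned pairs is then satisfied with probability at least $\kappa^{-2}$. □

### 4.3 Constructing sparse codes

**Lemma 4.5**

1. *For $H=(4kN)^4$, independent uniform values $h_i(a)\in[H]$ form a 3-sparse code with probability at least $0.98$.*
2. *For every fixed integer $r\ge1$, a $\lceil k^{1/r}\rceil$-sparse code with $H=(kN)^{O(r^2)}$ can be constructed deterministically in time polynomial in $kN$.*

*Proof* 1. Condition (Diff) fails with probability at most $k^2N^4/H\le2^{-8}$.

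Suppose that (Sparse) fails for $\xi$ and $V$. Consider the bipartite incidence graph between $V$ and the classes that contain at least two elements of $V$, and let $e$ be its number of edges. Then $e\ge4|V|\ge8$, and there are at most $e/2$ such classes. So the graph has at most $3e/4$ nodes. The edge between $i$ and $C_\tau$ carries a pair $(i,a)$ with $h_i(a)=\xi_i-\tau$, and different edges carry different pairs.

Such a labelled graph is described by listing its $e$ pairs and marking where a new class begins. Hence there are at most $(2kN)^e$ of them. In a fixed one, the values of $h$ on a spanning forest determine the values required on the other edges, of which there are at least $e/4$. The probability that (Sparse) fails is therefore at most

$$\sum_{e\ge8}(2kN)^eH^{-e/4}=\sum_{e\ge8}2^{-e}=2^{-7}.$$

2. Number the pairs $(i,a)$ by $v\in[kN]$, let $B=2r(kN)^{2r}+1$, and put $h_i(a)=\sum_{e=1}^{2r}v^eB^{e-1}$. Suppose that two multisets of pairs have the same size, at most $2r$, and the same sum of $h$-values. Comparing digits in base $B$ shows that their first $2r$ power sums agree. By Newton's identities the multisets are equal. This implies (Diff).

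Suppose that (Sparse) fails for $\xi$ and $V$ with $\kappa=\lceil k^{1/r}\rceil$. For each class, connect its members in $V$ by a path. The union of these paths is a multigraph on $V$ of minimum degree at least $\kappa+1$. More than $\kappa^r\ge k$ non-backtracking walks of length $r$ leave any vertex, so two of them have the same end. Hence there is a simple cycle with at most $2r$ edges, where two parallel edges count as a cycle.

Traverse this cycle. At a vertex $i$ we pass from an edge of some class $C_\tau$ to an edge of some class $C_{\tau'}$. If these classes propose the labels $a_i$ and $a_i'$, then $\tau'-\tau=h_i(a_i)-h_i(a'_i)$. Summing over the cycle gives $\sum_ih_i(a_i)=\sum_ih_i(a_i')$. The vertices are distinct, so $a_i=a_i'$ at each of them. Thus all edges of the cycle belong to the path of one class, a contradiction. □

**Corollary 4.6** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time bound has constant ratio on simple instances.*

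*Proof* It is NP-hard to approximate $\mathrm{val}(\Phi)$ within any constant factor (Arora et al. 1998; Raz 1998). We may assume $\mathrm{val}(\Phi)\ge1$. Replace each index by $k$ copies. Copies of different indices inherit their relation, and copies of the same index get the empty relation. The new system has $k^2$ indices. Its value is $k^2\mathrm{val}(\Phi)$, as one sees by selecting a random copy of each index. With the random code of Lemma 4.5, Theorem 4.2 gives

$$\tfrac12Lk^2\,\mathrm{val}(\Phi)\le\mathrm{opt}\le48Lk^2\,\mathrm{val}(\Phi)$$

with probability at least $0.98$. □

## 5 Limiting the strength of relaxations

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For every $k\geq2$ there is an $n_0$ such that, for all integers $n\ge n_0$ and $t\ge1$, every linear or semidefinite relaxation of $T_{k,n}$ of size at most $n^t$ has ratio at least $k/(Ct)$ on simple instances.*

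*Proof* Put $m=256t$ and $C=384\cdot256$. Suppose that a relaxation $Q$ of size at most $n^t$ has ratio $\rho<k/(384m)$. Since $\rho\ge1$, we have $k>384m$. In particular, only finitely many $t$ occur for each $k$.

Lemma 5.2 below provides a number $\ell$ and a constraint system $\Gamma$ with $k$ indices and label set $\{0,1\}^\ell$, both depending only on $k$ and $m$, such that

(a) $\mathrm{val}(\Gamma)\le mk$,

(b) the function $f=\binom k2-1-\mathrm{sat}_\Gamma$ on $\{0,1\}^{k\ell}$ is not a sum of squares of polynomials of degree at most $m\ell/8$.

By (a), $f$ is nonnegative.

For $y\in\{0,1\}^\nu$ we define a system $\Phi_y$ with label set $[\nu]^\ell$, so that $N=\nu^\ell$. A label points to $\ell$ bits of $y$, which form a label of $\Gamma$. Two labels satisfy $ij$ in $\Phi_y$ iff the bits they point to satisfy $ij$ in $\Gamma$. Then $\mathrm{val}(\Phi_y)\le mk$. Cutting the sorted elements of a $k\ell$-subset $I\subseteq[\nu]$ into $k$ consecutive tuples gives a labelling $a(I)$ with $\mathrm{sat}_{\Phi_y}(a(I))=\mathrm{sat}_\Gamma(y_I)$.

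Fix one 3-sparse code with $H=(4kN)^4$ and apply Theorem 4.2 to all systems $\Phi_y$. The strings have length $\Theta_k(N^8)$. Choose $\nu$ as large as possible subject to this length being at most $n$, and pad the strings with new distinct letters. Then $\nu^\ell=\Omega_k(n^{1/8})$.

Let $w^y$ be the weight vector obtained from $\Phi_y$, and let $x^I$ be the vector of $\mathcal A_{a(I)}$. The optimum for $w^y$ is at most $4L(9mk+3k)\le48Lmk$. Hence every $x\in Q$ satisfies

$$w^y\cdot x\le48Lmk\rho<\frac L2\cdot\frac{k^2}4\le c,\qquad\text{where } c=\frac L2\left(\binom k2-1\right).$$

The slack of this inequality at $x^I$ is

$$c-w^y\cdot x^I=\frac L2\,f(y_I).$$

Theorems 2.1 and 2.2 together with (b) now give

$$n^t+1\ \ge\ \Omega_k\!\left((\nu/\log\nu)^{m\ell/16}\right)\ \geq\ n^{2t-o(1)},$$

which is false for large $n$. □

It remains to construct $\Gamma$. The functional in the following proof is the one that Grigoriev (2001) and Schoenebeck (2008) use for parity equations.

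**Lemma 5.2** *For $k\ge2$ and $m\ge4$ there are $\ell$ and $\Gamma$ with properties (a) and (b).*

*Proof* Let $\mathbb F$ be the field with $q=2^{k^2}$ elements, and let $\omega_1,\dots,\omega_k\in\mathbb F$ be distinct. Let $W$ be the set of polynomials over $\mathbb F$ of degree less than $m$. For unknowns $g_1,\dots,g_k\in W$ consider the equations

$$g_i(\omega_j)+g_j(\omega_i)=c_{ij},\qquad i<j. \tag{3}$$

If the $c_{ij}$ are independent and uniform in $\mathbb F$, the probability that some choice of the $g_i$ satisfies $mk+1$ equations is at most $2^{\binom k2}q^{mk}q^{-mk-1}<1$. Fix right-hand sides for which this does not happen.

Let $\ell=|W|$. A label $\zeta_i\in\{0,1\}^W$ represents the polynomial $g_i=\sum_{g\in W}\zeta_{i,g}\,g$, and the relations of $\Gamma$ are given by (3). This proves (a). Notice that every nonzero $\mathbb F_2$-linear functional of $g_i$ is the parity of exactly $\ell/2$ bits of $\zeta_i$.

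A *combination* $\alpha$ consists of an $\mathbb F_2$-linear map $\alpha_{ij}:\mathbb F\to\mathbb F_2$ for each unordered pair $ij$. Apply these maps to the equations (3) and add the results. The left side becomes the parity of a set $B(\alpha)$ of bits. We record the right side as the sign $\sigma(\alpha)=(-1)^{\sum\alpha_{ij}(c_{ij})}$. Clearly

$$B(\alpha+\alpha')=B(\alpha)\triangle B(\alpha'),\qquad\sigma(\alpha+\alpha')=\sigma(\alpha)\sigma(\alpha').$$

Let $|\alpha|$ be the number of indices that occur in a pair with $\alpha_{ij}\ne0$. A polynomial in $W$ can take arbitrary values at any $m$ points. So if $|\alpha|\le m$, the functional $g\mapsto\sum_{j\neq i}\alpha_{ij}(g(\omega_j))$ is nonzero for each of these indices $i$. Therefore

$$|B(\alpha)|=|\alpha|\,\ell/2\qquad\text{whenever }|\alpha|\le m. \tag{4}$$

Call $\alpha$ *small* if $|\alpha|\le m/2$. Equation (4) applies to the sum of any two small combinations. In particular, different small combinations have different sets $B(\alpha)$.

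For a set $B$ of bits, let $\chi_B$ be $-1$ raised to their sum. These characters form a basis of the real functions on $\{0,1\}^{k\ell}$. Define a linear functional $\tilde E$ by $\tilde E\chi_{B(\alpha)}=\sigma(\alpha)$ for small $\alpha$, and $\tilde E\chi_B=0$ for all other $B$. Then $\tilde E1=1$.

The indicator function of the equation for $ij$ is $\frac1q\sum_\alpha\sigma(\alpha)\chi_{B(\alpha)}$, where $\alpha$ ranges over the $q$ combinations that vanish on all other pairs. They are all small, so $\tilde E$ maps this indicator to 1. Hence $\tilde Ef=-1$.

We finish by showing that $\tilde E$ is nonnegative on the squares in (b). For sets $A,A'$ of at most $m\ell/8$ bits, write $A\sim A'$ if $A\triangle A'=B(\alpha)$ for a small $\alpha$. Suppose that $A\sim A'$ and $A'\sim A''$, witnessed by $\alpha$ and $\alpha'$. Then $|B(\alpha+\alpha')|=|A\triangle A''|\le m\ell/4$, so $\alpha+\alpha'$ is small by (4). Thus $\sim$ is an equivalence relation. Within an equivalence class $K$ with representative $A_K$ we have

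$$\tilde E\chi_{A\triangle A'}=\tilde E\chi_{A\triangle A_K}\cdot\tilde E\chi_{A'\triangle A_K},$$

while $\tilde E\chi_{A\triangle A'}=0$ for inequivalent sets. A polynomial of degree at most $m\ell/8$ has the form $F=\sum_AF_A\chi_A$ with $|A|\le m\ell/8$. Therefore

$$\tilde EF^2=\sum_K\Big(\sum_{A\in K}F_A\,\tilde E\chi_{A\triangle A_K}\Big)^2\ge0 .\qquad\square$$

## 6 Limiting the strength of algorithms

Theorem 5.1 does not cover cutting plane methods that separate exponentially many inequalities, or relaxations that are adapted to the weights. The next theorem applies to every deterministic algorithm.

**Theorem 6.1** *Assume SH, and let $0\le\gamma<\beta\le1$ be constants. No bound of ratio $O(k^{1-\beta})$ on simple instances can be computed in time $(kn)^{O(k^\gamma)}$. In particular, for every $\varepsilon>0$, the maximum weight trace problem has no polynomial-time approximation algorithm of ratio $k^{1-\varepsilon}$.*

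By Proposition 3.1 with $t=\lceil k^\beta\rceil$, the statement fails for $\gamma=\beta$.

*Proof* Choose a rational $\theta>\gamma$ and an integer $r\ge1$ with $\theta+2/r<\beta$. Given a CNF formula of length $\Lambda$, compute the formula $\varphi$ of Theorem 2.3. We may assume that its number $M$ of clauses is large. Put $k=\lfloor M^{1/3}\rfloor$ and $t=\lceil k^\theta\rceil$.

Lemma 6.3 below constructs, in time $2^{O(M/t)}$, a constraint system $\Phi$ with $k$ indices and $2^{O(M/t)}$ labels such that

(a) $\mathrm{val}(\Phi)=\binom k2$ if $\varphi$ is satisfiable,

(b) $\mathrm{val}(\Phi)=O(tk)$ otherwise.

Apply Theorem 4.2 with the deterministic code of Lemma 4.5. This takes time $2^{O(M/t)}$ and gives strings of length $2^{O(M/t)}$.

In case (a) we have $\mathrm{opt}\ge\frac L2\binom k2$. In case (b) we have $\mathrm{opt}=O(Lk^{1+\theta+2/r})$, so a bound of ratio $O(k^{1-\beta})$ is $o(Lk^2)$. The assumed algorithm therefore distinguishes the two cases, in total time

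$$2^{O(k^\gamma M/t)}=2^{O(M^{1-(\theta-\gamma)/3})}.$$

Since $M\le\Lambda\log^{O(1)}\Lambda$, this contradicts SH. □

Fact (b) rests on a property of graphs of large minimum degree. Let $v$ be a vertex of a graph $G$. We call a set $A$ *good for* $v$ if exactly one connected component of the subgraph induced by $(A\cap V(G))\setminus\{v\}$ contains a neighbor of $v$. A *$p$-random* set contains each element independently with probability $p$. Let $\phi_v(p)$ be the probability that a $p$-random set is not good for $v$.

The following proof counts as in the Caro–Wei bound for independent sets. Villányi (2025) uses random vertex orders in a related way in rigidity theory.

**Lemma 6.2** *Every graph of minimum degree at least $d\geq1$ has a vertex $v$ with $\int_0^1\phi_v(p)\,dp\le2/d$.*

*Proof* Insert the vertices at independent uniform times in $[0,1]$. Let $c(v)$ be the number of components adjacent to $v$ just before its insertion. If $v$ is inserted at time $p$, the earlier vertices form a $p$-random subset of the others. So the integral equals $\Pr[c(v)\ne1]$.

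Inserting $v$ changes the number of components by $1-c(v)$, and these changes have a positive sum. Hence there are no more vertices with $c(v)\ge2$ than with $c(v)=0$. The event $c(v)=0$ means that $v$ precedes all its neighbors, which has probability at most $1/(d+1)$. Thus the average of $\Pr[c(v)\ne1]$ over all vertices is at most $2/(d+1)$. □

**Lemma 6.3** *There is a constant $c_0$ with the following property. Let $\varphi$ be a formula produced by Theorem 2.3, and let $t,k$ be integers with $c_0\le t\le k\le M^{1/3}$. In deterministic time $2^{O(M/t)}$ we can construct a constraint system with $k$ indices and $2^{O(M/t)}$ labels whose value is $\binom k2$ if $\varphi$ is satisfiable, and at most $c_0tk$ otherwise.*

*Proof* For every clause $c$ we shall choose a set $A_c\subseteq[k]$ of indices that *hold* it. A variable $y$ is held by the indices in $B_y=\bigcup_{c\ni y}A_c$. A label of index $i$ is a truth assignment to the variables that it holds. Two labels satisfy $ij$ if each of them satisfies all clauses held by its index and they agree on the common variables. If $\varphi$ is satisfiable, the value is $\binom k2$.

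*Choosing the sets at random.* Independently for each clause, draw $p_c$ uniformly from $[0,1/t]$ and let $A_c$ be $p_c$-random. Given these parameters, $B_y$ is $p$-random with $p=1-\prod_{c\ni y}(1-p_c)$. If we fix all but one of the $p_c$ in this product, $p$ is uniform on an interval of length at least $(1-1/t)^\Delta/t\ge1/(2t)$. So each of the sets $A_c$ and $B_y$ is $p$-random for a random parameter $p$ whose density is at most $2t$.

Put $d=\lceil64t/\eta\rceil$. For every graph $G$ of minimum degree at least $d$ on a subset of $[k]$, fix a vertex $v_G$ as in Lemma 6.2. It can be found in time $2^{O(k)}$. Say that a clause $c$ *fails for* $G$ if $A_c$, or one of the sets $B_y$ with $y$ in $c$, is not good for $v_G$. This has probability at most $4\cdot2t\cdot2/d\le\eta/4$.

Whether $c$ fails depends only on the sets of the clauses that share a variable with $c$. By greedy coloring we split the clauses into $g$ groups, with $g$ depending only on $\Delta$, such that the clauses of one group depend on disjoint collections of sets. Let $X_{G,Z}$ be the number of clauses of group $Z$ that fail for $G$, and let $Y_i$ be the number of clauses held by $i$. By independence,

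$$\mathbb E\,2^{X_{G,Z}}\le(1+\eta/4)^{|Z|}\le2^{\eta|Z|/2},\qquad \mathbb E\,2^{Y_i}=\Big(1+\frac1{2t}\Big)^M\le2^{M/t}. \tag{5}$$

*Removing the randomness.* Consider the sum

$$\sum_{G,Z}\frac{2^{X_{G,Z}}}{\mathbb E\,2^{X_{G,Z}}}+\sum_i\frac{2^{Y_i}}{\mathbb E\,2^{Y_i}}.$$

Its expectation is at most $g2^{\binom k2}+k\le2^{k^2}$. Fix the sets $A_c$ one at a time so that the conditional expectation never increases. Each term is a product of independent factors that depend on $O(1)$ sets each, and all probabilities are explicit rational numbers. Hence this takes time $2^{O(k^2)}M^{O(1)}$, which is $2^{O(M/t)}$ because $k^2\le M/k\le M/t$ and $M/t\ge M^{2/3}$.

At the end, every term is at most $2^{k^2}$. By (5), each index holds at most $M/t+k^2\le2M/t$ clauses. So labels can be written as bit strings of length $\lceil6M/t\rceil$, and the relations can be listed within the time bound. Again by (5), for every $G$ the number of failing clauses is at most $\eta M/2+gk^2$. This is at most $\eta M$ if $c_0$ is large enough.

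*Bounding the value.* Suppose that a labelling satisfies more than $dk$ pairs. In the graph of satisfied pairs, repeatedly delete vertices of degree less than $d$. A nonempty graph $G$ of minimum degree at least $d$ remains.

Suppose that $B_y$ is good for $v_G$. Then the neighbors of $v_G$ that hold $y$ are connected in $G$ through indices that hold $y$. Labels agree along the edges of $G$, so these neighbors all give $y$ the same value. Assign this value to $y$, and set the remaining variables arbitrarily.

If a clause $c$ does not fail for $G$, some neighbor of $v_G$ holds $c$. Its label satisfies $c$ and agrees with our assignment on the variables of $c$. So the assignment violates at most $\eta M$ clauses, and $\varphi$ is satisfiable by Theorem 2.3. For unsatisfiable $\varphi$ the value is therefore at most $dk\le c_0tk$. □

## 7 Conclusion

For long strings, the best worst-case ratio of a relaxation of the trace polytope of size $O(n^t)$ is $\Theta(k/t)$ for $2\le t\le k$. Neither additional variables nor semidefinite constraints improve on aligning $t$ strings at a time by more than a constant factor. Under SH, arbitrary deterministic algorithms obey the corresponding trade-off between ratio and running time, up to factors $k^\varepsilon$.

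These statements are asymptotic. Our constant $C$ is close to $10^5$, and $n_0$ grows rapidly with $k$, so they make no prediction for benchmarks with a handful of proteins. They do show that a general explanation of the good behavior of Lagrangian bounds has to use properties of the input.

A small alphabet is one such property. When matches over $\sigma$ letters are counted, optimizing for each letter separately gives a bound of ratio $\sigma$. The best ratio for a fixed alphabet remains open. So does the question whether ratio $k^{1-\varepsilon}$ can be excluded assuming only $\mathrm P\ne\mathrm{NP}$.

## References

Althaus E, Canzar S (2008) A Lagrangian relaxation approach for the multiple sequence alignment problem. J Comb Optim 16:127–154

Althaus E, Caprara A, Lenhof H-P, Reinert K (2006) A branch-and-cut algorithm for multiple sequence alignment. Math Program 105:387–425

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. J ACM 45:501–555

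Bafna V, Lawler EL, Pevzner PA (1997) Approximation algorithms for multiple sequence alignment. Theor Comput Sci 182:233–244

Ben-Sasson E, Sudan M (2008) Short PCPs with polylog query complexity. SIAM J Comput 38:551–607

Carrillo H, Lipman DJ (1988) The multiple sequence alignment problem in biology. SIAM J Appl Math 48:1073–1082

Dinur I (2007) The PCP theorem by gap amplification. J ACM 54(3):12

Dinur I, Manurangsi P (2018) ETH-hardness of approximating 2-CSPs and directed Steiner network. In: Proceedings of ITCS 2018

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. J ACM 62(2):17

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. Math Oper Res 38:248–264

Grigoriev D (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor Comput Sci 259:613–622

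Gusfield D (1993) Efficient methods for multiple sequence alignment with guaranteed error bounds. Bull Math Biol 55:141–154

Jiang T, Li M (1995) On the approximation of shortest common supersequences and longest common subsequences. SIAM J Comput 24:1122–1139

Just W (2001) Computational complexity of multiple sequence alignment with SP-score. J Comput Biol 8:615–623

Kanazawa Y, Benchasattabuse N, Hajdušek M, Van Meter R (2026) Structure-informed multiple sequence alignment: a formal model and hardness results. arXiv:2606.02408

Kececioglu J (1993) The maximum weight trace problem in multiple sequence alignment. In: Proceedings of CPM 1993. Lecture notes in computer science, vol 684. Springer, Berlin, pp 106–119

Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J ACM 49:616–639

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of STOC 2015, pp 567–576

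MIT Hardness Group, Brunner J, Demaine ED, Frei F, Gomez T, Hecher M, Li J, Lynch J (2026) ETH is dead, long live SH. arXiv:2611.02650

Notredame C, Higgins DG, Heringa J (2000) T-Coffee: a novel method for fast and accurate multiple sequence alignment. J Mol Biol 302:205–217

Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. J Comput Syst Sci 43:425–440

Raz R (1998) A parallel repetition theorem. SIAM J Comput 27:763–803

Reinert K, Lenhof H-P, Mutzel P, Mehlhorn K, Kececioglu J (1997) A branch-and-cut algorithm for multiple sequence alignment. In: Proceedings of RECOMB 1997, pp 241–249

Schoenebeck G (2008) Linear level Lasserre lower bounds for certain k-CSPs. In: Proceedings of FOCS 2008, pp 593–602

Stearns RE, Hunt HB III (1990) Power indices and easier hard problems. Math Syst Theory 23:209–225

Villányi S (2025) Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. J Comb Theory Ser B 173:1–13

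Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. J Comput Syst Sci 43:441–466
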